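\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\An}{\mathrm{An}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\HH}{\mathcal H}
\newcommand{\bO}{\bm O}

\title{Sample-Specific Root Causal Inference with Latent Variables\\ in Polynomial Time and without Faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample-specific root causes are defined through the error terms of a structural equation model, which latent confounders prevent us from extracting exactly. In the linear non-Gaussian acyclic model, Strobl and Lasko extract the errors up to contamination along directed inducing paths. They assume faithfulness and use $O(q^{d+1})$ tests, where $q$ is the number of observed variables and $d$ bounds the extent of confounding. We remove faithfulness and the bound $d$, and we reduce the contamination. Our algorithm performs $O(q^8)$ arithmetic operations on one matrix of population expectations. For all coefficient values, it confines the contamination of each error to the reachable closure of its vertex. If that closure has no bow, it returns the structural residual exactly. Under faithfulness it also returns the terms of Strobl and Lasko, a task for which regressions and independence tests need exponentially many queries. For super-Gaussian sources and fixed $q$, a sample version converges uniformly at the minimax rate $n^{-1/4}$, again without faithfulness and for any number of latent variables.
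\end{abstract}

\section{Introduction}

A disease may begin at different places in different patients. Strobl and Lasko \cite{SLa} model each such beginning as a shock to an error term of a structural equation model. Finding the root causes for one patient then requires the values of that patient's error terms.

Latent confounders mix with the errors. The Extract Errors with Latents (EEL) algorithm \cite{SL} therefore aims at \emph{inducing terms}, in which each error is contaminated by the other errors and latent variables on its directed inducing paths. Theorem~1 of \cite{SL} states that EEL recovers these terms if the model is d-separation faithful and at most $d$ observed variables lie on a confounding path. EEL searches over regressor sets of size up to $d$, so its cost is exponential in $d$.

Inducing terms can also be far from the errors. Take a chain $O_1\to\dots\to O_q$ with $q$ odd, and let one latent variable $L$ point to every odd vertex. The inducing term of $O_q$ contains $(q+1)/2$ errors. The method of this paper returns a variable containing only $L$ and the error of $O_q$.

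\medskip
\noindent\fbox{\parbox{0.97\textwidth}{Our contributions are as follows.
\begin{itemize}
\item We extract every error up to its \emph{closure}, which is always contained in the set of vertices on its directed inducing paths. We need no faithfulness, no genericity and no bound on the confounding, and the operation count is polynomial (Theorem~\ref{thm:main}).
\item We prove that no algorithm using only the covariance matrix and independence tests can avoid an exponential dependence on $d$ (Theorem~\ref{thm:tests}).
\item We determine the minimax rate of error extraction for super-Gaussian sources, with no lower bound on edge strengths (Theorem~\ref{thm:sample}).
\end{itemize}}}
\medskip

\noindent Appendix~\ref{app:related} compares these results with other work. All proofs appear in Appendix~\ref{app:proofs}.

\section{Structural Equation Models}

We use the canonical form of \cite{Hoyer,SL}. The row vector $\bO$ of $q$ observed variables satisfies
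\begin{equation}\label{eq:sem}
\bO=\bO\beta+\bm F,\qquad \bm F=\bm L\gamma+\bm E .
\end{equation}
The errors $\bm E$ and the latent variables $\bm L$ together form the \emph{sources} $\bm T=(\bm E,\bm L)$. We call $F_i$ the \emph{structural residual} of $O_i$. It contains $E_i$ and the latent parents of $O_i$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The graph with an edge $j\to k$ whenever $\beta_{jk}\ne0$ is acyclic. The sources are finitely many and mutually independent, with mean zero and finite positive variance. Every latent variable has at least two children. Every error is non-Gaussian.
\end{assumption}

The latent variables may be Gaussian. When they are all non-Gaussian too, as in \cite{SL}, we call the model a LiNGAM. The model is \emph{d-separation faithful} if every conditional independence among $\bO\cup\bm L$ corresponds to a d-separation in its graph.

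Put $\lambda=(I-\beta)^{-1}$ and $\theta=[\lambda;\gamma\lambda]$, so that $\bO=\bm F\lambda=\bm T\theta$. Let $\theta_k$ be the row of $\theta$ belonging to $T_k$, with $T_j=E_j$ for $j\le q$. A source $T_k$ \emph{occurs} in $\bO a$ if $\theta_ka\neq0$. Every linear function of $\bO$ has a unique expansion in $F_1,\dots,F_q$.

Write $j\leftrightarrow k$ if $j\ne k$ and $O_j,O_k$ share a latent parent. A set of vertices \emph{contains a bow} if it contains $j,k$ with both $j\to k$ and $j\leftrightarrow k$. The set $\An(i)$ consists of the observed ancestors of $i$, including $i$. We write $e_j$ for a standard basis column vector and use the Frobenius inner product and norm on matrices.

\section{Sample-Specific Root Causes}

Let $D$ be a binary diagnosis with no children and with log-odds $\bO\beta_D+\alpha$. The total effect of $E_i$ on the log-odds is $\theta_{iD}=(\lambda\beta_D)_i$. The Shapley value of $E_i$ is then
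\[
S_i=E_i\theta_{iD},
\]
and \cite{SLa,SL} call $O_i$ a \emph{sample-specific root cause} when $S_i>0$.

If $O_i$ has a latent parent, no linear function of $\bO$ equals $E_i$. Indeed, comparing error coefficients in $\bm Fx=E_i$ forces $x=e_i$, and $F_i\ne E_i$. The same comparison shows that $F_i$ is the only linear function of $\bO$ that contains $E_i$ with coefficient one and contains no other error. We therefore try to come as close to $F_i$ as we can.

\section{Inducing Terms \& Closures}

Let $\Dis(i)$ be the connected component of $i$ in the graph $(\An(i),\leftrightarrow)$. On a directed inducing path from a source to $O_i$, the colliders must be ancestors of $O_i$ and the non-colliders must be latent \cite{SL}. The sources on such paths are thus the errors and latent parents of $\Dis(i)$. The inducing term is their total contribution to $O_i$:
\begin{equation}\label{eq:ind}
E_i^*=\sum_{j\in\Dis(i)}F_j\lambda_{ji}.
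\end{equation}
Here we used that a latent parent of $\Dis(i)$ has no child in $\An(i)\setminus\Dis(i)$.

We replace $\Dis(i)$ by a smaller set, known from the theory of identification in a given graph \cite{SP,Nested,Arid}.

\begin{definition}
A set $P\ni i$ of observed vertices is a \emph{C-tree rooted at $i$} if $(P,\leftrightarrow)$ is connected and every vertex of $P$ has a directed path to $i$ inside $P$. The union of all such sets is again one. We call it the \emph{(reachable) closure} $\Cl(i)$.
\end{definition}

Clearly $\Cl(i)\subseteq\Dis(i)$. In the chain of the introduction, $\Dis(q)$ consists of all odd vertices and $\Cl(q)=\{q\}$. Our target for $O_i$ is any member of
\begin{equation}\label{eq:target}
\mathcal T_i=\begin{cases}
\{F_i\}&\text{if $\Cl(i)$ contains no bow},\\
F_i+\spn\{F_j:j\in\Cl(i)\setminus i\}&\text{otherwise}.
\end{cases}
\end{equation}
The second case cannot be avoided in general.

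\begin{proposition}\label{prop:limits}
Consider any rule that maps the distribution of $\bO$ to linear functions $Y_1,\dots,Y_q$ of $\bO$.
\begin{enumerate}
\item[(a)] Suppose the rule returns $\bm F$ whenever $\beta=0$. Then there is a LiNGAM with $|\Cl(q)|=q$ in which every error occurs in $Y_q$.
\item[(b)] For $q=5$, there is a LiNGAM with exactly one bow, involving neither $O_5$ nor a parent of $O_5$, in which $Y_5\ne F_5$.
\end{enumerate}
\end{proposition}

\section{Extracting Errors up to Closures}

Our algorithm uses one statistic. Let $\bO^1,\dots,\bO^4$ be independent copies of $\bO$, and put $\Delta=\bO^1-\bO^2$ and $\Delta'=\bO^3-\bO^4$. For a real $q\times q$ matrix $M$, define
\begin{equation}\label{eq:Q}
Q(M)=\mathbb E\Big[(\Delta M\Delta^\top)(\Delta'M\Delta'^\top)\,e^{-\|\bO^1+\bO^2-\bO^3-\bO^4\|^2/2}\Big].
\end{equation}
This quadratic form is given by a $q^2\times q^2$ matrix of finite expectations. Let $\HH$ be the range of that matrix, viewed as a space of $q\times q$ matrices. The next lemma is a version of a familiar fact from independent component analysis \cite{Yeredor,Pod}.

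\begin{lemma}\label{lem:span}
The form $Q$ is positive semidefinite, and
\[
\spn\{\theta_k^\top\theta_k:T_k\text{ non-Gaussian}\}\subseteq\HH\subseteq\spn\{\theta_k^\top\theta_k:T_k\in\bm T\}.
\]
\end{lemma}

Algorithm~\ref{alg}, which we call Drop, Split, Subtract (DSS), handles each vertex $i$ separately. It keeps an index set $U\ni i$ and working variables $\bm Z=\bO A$, where the columns of $A$ are indexed by $U$. Put $\HH_A=\{A^\top HA:H\in\HH\}$. DSS shrinks $U$ by three kinds of move.

\emph{Drop} discards a variable $j\ne i$ when $e_je_j^\top\in\HH_A$. Every sink passes this test. Other variables can pass it too, but only if they are confounded with each of their children. We show that dropping such a variable never moves contamination outside the closure. This is why DSS needs no faithfulness.

\emph{Split} keeps the confounded component of $i$ and removes the effects of the other components. It solves the linear system
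\[
\mathcal N_A=\{N\in\mathbb R^{U\times U}:HN=N^\top H\text{ for all }H\in\HH_A\}
\]
and computes
\begin{equation}\label{eq:split}
\begin{aligned}
S&=\{j\in U:N_{jj}=N_{ii}\text{ for all }N\in\mathcal N_A\},\\
\Pi&=\text{the unique member of $\mathcal N_A$ with diagonal }1_S.
\end{aligned}
\end{equation}
A Split can create new sinks, so the two moves alternate.

\emph{Subtract} runs when neither applies. It reads off a candidate direct effect $c$ of $Z_j$ on $Z_i$ from the condition $H_{j,c}\in\HH_A$, where
\[
H_{j,c}=e_je_j^\top+c\,(e_je_i^\top+e_ie_j^\top).
\]

\begin{algorithm}[t]
\caption{Drop, Split, Subtract (DSS) for vertex $i$}\label{alg}
\textbf{Input:} $Q$ \qquad \textbf{Output:} linear functions $Y_i$ and $Y_i^*$ of $\bO$
\begin{algorithmic}[1]
\State $U\gets\{1,\dots,q\}$; $A\gets I$
\Loop
\While{some $j\in U\setminus i$ has $e_je_j^\top\in\HH_A$}
\State delete $j$ from $U$ and column $j$ from $A$ \Comment{Drop}
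\EndWhile
\State compute $S$ and $\Pi$ by \eqref{eq:split}; on the first pass, set $Y_i^*\gets\bO A\Pi e_i$
\State \textbf{if} $S=U$ \textbf{then break}
\State $A\gets A\,\Pi_{\cdot S}(\Pi_{SS})^{-1}$; $U\gets S$ \Comment{Split}
\EndLoop
\While{$U\neq\{i\}$}
\State choose $j\in U\setminus i$ and $c\in\mathbb R$ with $H_{j,c}\in\HH_A$
\State \textbf{if} $e_je_j^\top\in\HH_A$ \textbf{then} $c\gets0$
\State $A_{\cdot i}\gets A_{\cdot i}-cA_{\cdot j}$; delete $j$ from $U$ and column $j$ from $A$ \Comment{Subtract}
\EndWhile
\State $Y_i\gets\bO A_{\cdot i}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, DSS is well defined and handles all $q$ vertices with $O(q^8)$ arithmetic operations on the entries of $Q$. Whatever choices it makes, the following hold for every $i$.
\begin{enumerate}
\item[(a)] $Y_i\in F_i+\spn\{F_j:j\in\Cl(i)\setminus i\}$.
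\item[(b)] If $\Cl(i)$ contains no bow, then $Y_i=F_i$.
\item[(c)] If the model is a d-separation faithful LiNGAM, then $Y_i^*=E_i^*$.
\end{enumerate}
\end{theorem}

Part (c) gives the conclusion of \cite[Theorem~1]{SL} with no parameter $d$ and at polynomial cost. Parts (a) and (b) say that $Y_i\in\mathcal T_i$ for all coefficient values. Since $Q$ depends only on the distribution of $\bO$, they hold at once for every model satisfying Assumption~\ref{ass} that generates this distribution, even when those models disagree about the causal order.

EEL learns about the distribution only through regressions and independence tests. No better search strategy can make this approach polynomial.

\begin{theorem}\label{thm:tests}
Let $1\le d<q$. Suppose a randomized algorithm receives the covariance matrix of $\bO$ and asks at most $t$ adaptive questions of the form ``is $\bO a\ci\bO a'$?'' Then there is a d-separation faithful LiNGAM, with at most $d+2$ observed variables on each confounding path and with $\mathcal T_q=\{E_q^*\}$, on which the algorithm returns $E_q^*$ with probability at most $(t+1)/\binom{q-1}{d}$.
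\end{theorem}

\section{Causal Contributions}

By Theorem~\ref{thm:main}, $\bm Y=(Y_1,\dots,Y_q)$ is an invertible linear function of $\bO$. The log-odds of $D$ therefore equal $\bm Y\delta+\alpha$ for a unique $\delta$, which logistic regression identifies.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] If $i$ belongs to no closure that contains a bow, then $Y_i\delta_i=F_i\theta_{iD}$.
\item[(b)] If $O_i$ has no latent parent, then $Y_i\delta_i=S_i$. In a LiNGAM, $O_i$ has no latent parent if and only if $Y_i\ci Y_j$ for all $j\ne i$.
\end{enumerate}
\end{corollary}

The quantity in (a) is causal even when $O_i$ is confounded. It is the amount by which the patient's log-odds would fall if the exogenous input $F_i$ to the equation of $O_i$ were set to zero. In the chain of the introduction, (a) applies to every vertex. The inducing terms of the odd vertices are dependent, so \cite{SL} interprets their scores only as predictive.

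\section{Finite Samples}

Theorem~\ref{thm:main} concerns population quantities, as does the theorem it improves. With finite samples, weak edges and near cancellations usually rule out uniform guarantees unless one assumes strong faithfulness \cite{Robins,ZS}. Our target needs no such assumption.

Let $\mathcal M(q,B)$ be the class of models in which $|\beta_{jk}|\le B$ and $\mathbb E\,O_j^8\le B$ for all $j,k$, every error has fourth cumulant at least $1/B$, and every latent variable has nonnegative fourth cumulant. The number of latent variables is unrestricted, and nonzero coefficients may be arbitrarily small. For a coefficient vector $\hat a$, define the loss
\[
\ell_i(\hat a)=\min\{\|\hat a-a\|:\bO a\in\mathcal T_i\}.
\]

\begin{theorem}\label{thm:sample}
Suppose we observe $n$ independent samples of $\bO$.
\begin{enumerate}
\item[(a)] For every $\tau\in(0,1)$ there is a version of DSS, tuned to $q,B,n,\tau$ and using $O(nq^4)+\mathrm{poly}(q)$ arithmetic operations, whose outputs $\hat a_1,\dots,\hat a_q$ satisfy
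\[
\max_i\ell_i(\hat a_i)\le C(q,B)\,(n\tau)^{-1/4}
\]
with probability at least $1-\tau$ in every model of $\mathcal M(q,B)$.
\item[(b)] There are absolute constants $B_0,c_0>0$ such that the following holds for $q\ge2$ and $B\ge B_0$. Every estimator has $\max_i\ell_i(\hat a_i)\ge c_0n^{-1/4}$ with probability at least $1/3$ in some model of $\mathcal M(q,B)$.
\end{enumerate}
\end{theorem}

The theorem settles the dependence on $n$. Our proof does not give a constant $C(q,B)$ that is polynomial in $q$.

\section{Conclusion}

DSS extracts each error up to its closure in polynomial time, for all coefficient values and any amount of linear confounding. It returns the structural residual when the closure has no bow, and it also returns the inducing terms under faithfulness. We have not shown that the closure is the smallest attainable set for each individual graph. That question and the dependence of the sample size on $q$ remain open.

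\begin{thebibliography}{99}\small
\bibitem{CH} M. Cai and H. Hara. Learning sparsest linear causal DAGs with latent confounders via higher-order cumulants. arXiv:2607.05984, 2026.
\bibitem{CL} Y. Cai and C. Liu. An algebraic approach to nonorthogonal general joint block diagonalization. \emph{SIAM J. Matrix Anal. Appl.}, 2017.
\bibitem{Dai26} H. Dai, I. Albrecht, P. Spirtes and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780, 2026.
\bibitem{Dai24} H. Dai et al. Local causal discovery with linear non-Gaussian cyclic models. arXiv:2403.14843, 2024.
\bibitem{Dai22} H. Dai, P. Spirtes and K. Zhang. Independence testing-based approach to causal discovery under measurement error and linear non-Gaussian models. arXiv:2210.11021, 2022.
\bibitem{DFS} M. Drton, R. Foygel and S. Sullivant. Global identifiability of linear structural equation models. \emph{Ann. Statist.}, 2011.
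\bibitem{Hoyer} P. Hoyer, S. Shimizu, A. Kerminen and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. \emph{Int. J. Approx. Reason.}, 2008.
\bibitem{KLR} A. Kagan, Yu. Linnik and C. R. Rao. \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.
\bibitem{Group} Y. Kawahara, K. Bollen, S. Shimizu and T. Washio. GroupLiNGAM: linear non-Gaussian acyclic models for sets of variables. arXiv:1006.5041, 2010.
\bibitem{Pod} A. Podosinnikova et al. Overcomplete independent component analysis via SDP. \emph{AISTATS}, 2019.
\bibitem{Nested} T. Richardson, R. Evans, J. Robins and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. \emph{Ann. Statist.}, 2023.
\bibitem{Robins} J. Robins, R. Scheines, P. Spirtes and L. Wasserman. Uniform consistency in causal inference. \emph{Biometrika}, 2003.
\bibitem{Saleh} S. Salehkaleybar, A. Ghassami, N. Kiyavash and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. \emph{JMLR}, 2020.
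\bibitem{SRD} D. Schkoda, E. Robeva and M. Drton. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907, 2024.
\bibitem{Arid} I. Shpitser, R. Evans and T. Richardson. Acyclic linear SEMs obey the nested Markov property. \emph{UAI}, 2018.
\bibitem{SP} I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. \emph{AAAI}, 2006.
\bibitem{SGS} P. Spirtes, C. Glymour and R. Scheines. \emph{Causation, Prediction, and Search}, 2nd ed. MIT Press, 2000.
\bibitem{SLa} E. Strobl and T. Lasko. Identifying patient-specific root causes of disease. \emph{ACM-BCB}, 2022.
\bibitem{SL} E. Strobl and T. Lasko. Sample-specific root causal inference with latent variables. arXiv:2210.15340, 2022.
\bibitem{Parce} T. Tashiro, S. Shimizu, A. Hyv\"arinen and T. Washio. ParceLiNGAM: a causal ordering method robust against latent confounders. \emph{Neural Comput.}, 2014.
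\bibitem{TP} J. Tian and J. Pearl. A general identification condition for causal effects. \emph{AAAI}, 2002.
\bibitem{TDE} D. Tramontano, M. Drton and J. Etesami. Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856, 2024.
\bibitem{WD} Y. S. Wang and M. Drton. Causal discovery with unobserved confounding and non-Gaussian data. \emph{JMLR}, 2023.
\bibitem{Yeredor} A. Yeredor. Blind source separation via the second characteristic function. \emph{Signal Process.}, 2000.
\bibitem{ZS} J. Zhang and P. Spirtes. Strong faithfulness and uniform consistency in causal inference. \emph{UAI}, 2003.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Extract Errors with Latents}

EEL regresses a variable on at most $d$ others and replaces it by the residual when that residual is independent of each regressor. A \emph{confounding path} of $O_i$ joins a source to any observed variable, with all colliders ancestral to $O_i$ and all non-colliders latent \cite{SL}.

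A bound on each single path does not suffice for EEL. Let $O_1,\dots,O_4$ be the parents of $O_5$, with no other directed edges among observed variables. For $k=2,3,4$, add a latent variable with children $O_1$ and $O_k$. Every confounding path has at most three observed variables. Regress $O_5$ on a nonempty proper subset of its parents. By Lemma~\ref{lem:classic}(i) below, an independent residual requires the true coefficients. That residual retains a latent variable joining the subset to its complement, so it is dependent after all. For the other variables, an independent residual requires zero coefficients. Hence EEL with $d=3$ returns $O_5$, although $E_5^*=E_5$. The parameter $d$ has to cover whole confounded components. Our proofs do not use \cite[Theorem~1]{SL}.

\subsection{Related Work}\label{app:related}

The closest work is \cite{SL}. GroupLiNGAM \cite{Group} and ParceLiNGAM \cite{Parce} also test regression residuals over exponentially many subsets. The BANG algorithm \cite{WD} recovers bow-free models, and hence $\bm F$, and its output is also characterized when bows are present. It permits nonlinear confounding, but it assumes generic coefficients and moments, and its polynomial bound requires bounded in-degree. For linear confounding, Theorem~\ref{thm:main}(b) removes both conditions and allows bows outside the closure. Tramontano et al.\ \cite{TDE} characterize generic identifiability of direct effects when the graph is given.

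Another line of work recovers the whole model up to equivalence, using overcomplete ICA \cite{Hoyer,Saleh,Dai26} or cumulants whose order grows with the number of confounders \cite{SRD,CH}. Under their faithfulness or genericity assumptions, these methods and BANG can determine more than DSS inside a closure that contains a bow. Proposition~\ref{prop:limits} shows that such conclusions can fail without those assumptions. Its proof uses the exchange of errors and latent variables from \cite{Hoyer,Saleh}.

Several of our tools are known. Hessians of the log characteristic function were used for source separation in \cite{Yeredor}, and spans of such Hessians in \cite{Pod}. The system $HN=N^\top H$ is used for joint block diagonalization in \cite{CL}. Independent linear combinations and independent subspaces appear in causal discovery in \cite{Dai22,Dai24}. Alternating between ancestors and confounded components is the basis of identification in a known graph \cite{TP,SP,Nested}. C-trees with more than one vertex are also the obstruction to global identifiability in linear Gaussian models \cite{DFS}. What we add is a way to carry out this alternation without the graph, together with the proof that mistaking a variable for a sink does no harm.

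\subsection{Proofs}\label{app:proofs}

We label the observed vertices in a causal order. The algorithm does not use this order.

\begin{lemma}[Classical results; see \cite{KLR}]\label{lem:classic}
\begin{enumerate}
\item[(i)] (Darmois--Skitovich) Two linear combinations of independent variables are dependent if some non-Gaussian variable has a nonzero coefficient in both.
\item[(ii)] (Cram\'er) If a sum of independent variables is Gaussian, so is each summand.
\item[(iii)] (Marcinkiewicz) A variable whose log characteristic function is a polynomial near zero is Gaussian, possibly degenerate.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
Let all sources have the same continuous non-Gaussian distribution.

(a) Put $O_j=E_j+L_j$ for $j<q$, and $O_q=\sum_{j<q}(O_j-L_j)+E_q$. Then $\Cl(q)=\{1,\dots,q\}$ and $O_q=\sum_{j\le q}E_j$. Treating each $L_j$ as an error and each $E_j$, $j<q$, as a latent variable gives a model with $\beta=0$ and the same distribution. The rule must therefore return $Y_q=O_q$.

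(b) Consider the model on the left, with its solution on the right:
\begin{align*}
O_1&=E_1+L_2+L_3,\\
O_2&=O_1+E_2+L_4&&=E_1+E_2+L_2+L_3+L_4,\\
O_3&=O_2-O_1+E_3+L_1-L_4&&=E_2+E_3+L_1,\\
O_4&=O_3+E_4+L_2&&=E_2+E_3+E_4+L_1+L_2,\\
O_5&=O_4+E_5-L_1+L_3+L_4&&=E_2+E_3+E_4+E_5+L_2+L_3+L_4.
\end{align*}
Its only bow is $2\to3$, and $F_5=O_5-O_4$. Exchanging $E_k$ with $L_k$ for all $k\le4$ exchanges $(O_1,O_2)$ with $(O_3,O_4)$ and fixes $O_5$. The model with these two pairs relabeled therefore has the same distribution. Its only bow is $4\to1$, and its residual is $F_5=O_5-O_2$. The rule fails on at least one of the two models.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
For $t\in\mathbb R^q$, put $h(t)=\mathbb E[\Delta M\Delta^\top e^{\mathrm i(\bO^1+\bO^2)t}]$. Averaging $|h(t)|^2$ over a standard Gaussian $t$ gives $Q(M)$. Thus $Q\ge0$, and by continuity $Q(M)=0$ if and only if $h\equiv0$.

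Put $m_k=\theta_kM\theta_k^\top$ and expand $\Delta=\sum_k(T_k^1-T_k^2)\theta_k$. Exchanging $T_k^1$ with $T_k^2$ shows that the cross terms vanish, so
\[
h(t)=\sum_km_k\,\mathbb E\big[(T_k^1-T_k^2)^2e^{\mathrm i(\bO^1+\bO^2)t}\big].
\]
Hence $Q(M)=0$ if all $m_k$ vanish. Taking orthogonal complements gives the second inclusion.

For the first inclusion, merge sources whose rows $\theta_k$ are proportional. By Lemma~\ref{lem:classic}(ii), a merged source is non-Gaussian if one of its parts is. Let $\psi_k$ be the log characteristic function of $T_k$, which is twice continuously differentiable near zero. For small $t$,
\[
h(t)=-2\big(\mathbb Ee^{\mathrm i\bO t}\big)^2\sum_km_k\psi_k''(\theta_kt).
\]
Suppose $Q(M)=0$ and $m_k\ne0$. The last sum then vanishes near zero. For each $l\ne k$, choose $v_l$ with $\theta_lv_l=0$ and $\theta_kv_l=1$. Differentiate the sum once along each $v_l$, in the sense of distributions. Only the $k$th term survives, so some derivative of $\psi_k$ vanishes near zero. Thus $\psi_k$ is a polynomial there, and $T_k$ is Gaussian by Lemma~\ref{lem:classic}(iii). Consequently $\theta_k^\top\theta_k$ is orthogonal to $\ker Q$ for every non-Gaussian $T_k$.
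\end{proof}

We now fix $i$ and describe the invariant of DSS.

\begin{definition}
An \emph{admissible state} consists of a set $U\ni i$, variables $\bm Z=\bO A$, a representation $\bm Z=\bm Zb+\bm R$, and vertex sets $P_u$ for $u\in U$, such that:
\begin{enumerate}
\item[(A1)] $P_u$ is a C-tree rooted at $u$, $P_u\cap U=\{u\}$, and $R_u\in F_u+\spn\{F_j:j\in P_u\setminus u\}$;
\item[(A2)] if $b_{ju}\ne0$, then $j$ is a parent of some vertex of $P_u$;
\item[(A3)] either $P_u=\{u\}$ or $P_u$ contains a bow.
\end{enumerate}
We call $u$ a \emph{$b$-child} of $j$ if $b_{ju}\ne0$.
\end{definition}

The initial state is admissible, with $b=\beta$, $\bm R=\bm F$ and $P_u=\{u\}$. By (A2), $b_{ju}\neq0$ implies that $j$ is a proper ancestor of $u$. So $W=I-b$ is unit upper triangular. Let $w_u$ be column $u$ of $W$ and let $g_u$ be row $u$ of $W^{-1}$. Then $R_u=\bm Zw_u$. We use three facts.
\begin{enumerate}
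\item[(F1)] For $u\in U$, the error $E_u$ occurs only in $R_u$, with coefficient one. Hence $\theta_uA=g_u$, and $g_u^\top g_u\in\HH_A$ by Lemma~\ref{lem:span}. If $u$ has no $b$-child, then $g_u=e_u^\top$.
\item[(F2)] If $R_u$ and $R_v$ share no source, then $w_u^\top Hw_v=0$ for all $H\in\HH_A$. In a LiNGAM the converse holds too. Both statements follow from Lemma~\ref{lem:span}.
\item[(F3)] If $R_u$ and $R_v$ share a source, then $P_u\cup P_v$ is connected under $\leftrightarrow$, because that source has a child in each set.
\end{enumerate}

\begin{lemma}\label{lem:ops}
The following operations on $(b,\bm R)$ preserve admissibility, where the new variables are defined by $\bm Z=\bm R(I-b)^{-1}$.
\begin{enumerate}
\item[(i)] Setting entries of $b$ to zero.
\item[(ii)] \emph{Restriction} to a subset $S\ni i$, which keeps $(b_{SS},\bm R_S)$.
\item[(iii)] \emph{Elimination} of $j\ne i$, which substitutes the equation of $Z_j$ into the others, provided $R_j$ shares a source with $R_u$ for every $b$-child $u$ of $j$.
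\end{enumerate}
\end{lemma}

\begin{proof}
The first two are immediate. Elimination leaves $\bm Z_{U\setminus j}$ unchanged. For each $b$-child $u$ of $j$, it replaces $R_u$ by $R_u+b_{ju}R_j$ and $b_{ku}$ by $b_{ku}+b_{kj}b_{ju}$. Replace $P_u$ by $P_u\cup P_j$. This union is connected by (F3). Within it, every vertex of $P_j$ reaches $j$, then $P_u$ by (A2), and then $u$. So (A1) and (A2) persist.

If one of the old sets was not a singleton, it contains a bow. Otherwise $j\to u$ by (A2) and $j\leftrightarrow u$ by (F3), which is a bow. So (A3) persists.
\end{proof}

\begin{lemma}\label{lem:moves}
In an admissible state, every Drop is an elimination and every Split is a restriction. More precisely, join distinct $u,v\in U$ if $w_u^\top Hw_v\ne0$ for some $H\in\HH_A$. Then the set $S$ in \eqref{eq:split} is the component of $i$ in this graph, and $\Pi=W\diag(1_S)W^{-1}$.
\end{lemma}

\begin{proof}
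Suppose $e_je_j^\top\in\HH_A$ and $u$ is a $b$-child of $j$. Then $w_j^\top e_je_j^\top w_u=-b_{ju}\ne0$. By (F2), $R_j$ and $R_u$ share a source, as elimination requires.

For Split, put $N'=W^{-1}NW$. Then $N\in\mathcal N_A$ if and only if $H'N'=N'^\top H'$ for all $H'\in W^\top\HH_AW$. By (F1), this space contains every $e_ue_u^\top$, which forces $N'=\diag(x)$ for some vector $x$. The remaining equations read $H'_{uv}(x_v-x_u)=0$. So $\mathcal N_A$ consists of the matrices $W\diag(x)W^{-1}$ with $x$ constant on components. Such a matrix has diagonal $x$, because $W$ is triangular. This identifies $S$ and $\Pi$.

Finally, $\Pi_{\cdot S}=W_{\cdot S}(W^{-1})_{SS}$ and $\Pi_{SS}=W_{SS}(W^{-1})_{SS}$. The latter is unit triangular, and
\[
\bm Z\,\Pi_{\cdot S}(\Pi_{SS})^{-1}=\bm ZW_{\cdot S}(W_{SS})^{-1}=\bm R_S(I-b_{SS})^{-1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stop}
Suppose that in an admissible state every $j\ne i$ has a $b$-child, and $U$ cannot be divided into two nonempty parts whose residuals share no source. Then $i=\max U$ and every $P_u$ lies in $\Cl(i)$. Moreover, $Z_i-F_i$ and all $Z_u$ with $u\ne i$ lie in $\spn\{F_j:j\in\Cl(i)\setminus i\}$.
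\end{lemma}

\begin{proof}
Following $b$-children increases the index and can stop only at $i$. So $i=\max U$. By (A1) and (A2), every vertex of $P=\bigcup_uP_u$ has a directed path to $i$ inside $P$. By (F3), $P$ is connected. Hence $P\subseteq\Cl(i)$. The last claim follows from $\bm Z=\bm RW^{-1}$, (A1) and $g_i=e_i^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:ops} and~\ref{lem:moves}, the first loop is well defined and keeps the state admissible. Each move shrinks $U$. When the loop ends, no Drop is possible, so every $j\ne i$ has a $b$-child by (F1). Also $S=U$, so (F2) gives the other hypothesis of Lemma~\ref{lem:stop}.

\emph{Part (a).} The second loop only subtracts multiples of other working variables from $Z_i$. By Lemma~\ref{lem:stop}, it suffices to show that a pair $(j,c)$ always exists. Take $j=\max(U\setminus i)$. The variables $Z_u$ with $u\ne i$ have not changed since the first loop. Among them, $E_j$ occurs only in $Z_j$ and $E_i$ occurs in none. So $\theta_jA=e_j^\top+ce_i^\top$ for some $c$, and $\theta_iA=e_i^\top$. By Lemma~\ref{lem:span},
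\begin{equation}\label{eq:exists}
H_{j,c}=(\theta_jA)^\top(\theta_jA)-c^2(\theta_iA)^\top(\theta_iA)\in\HH_A.
\end{equation}

\emph{Part (b).} By (A3) and Lemma~\ref{lem:stop}, every $P_u$ is a singleton at the end of the first loop. Thus $R_u=F_u$. If $b_{ju}\ne0$, then $j\to u$, and $F_j,F_u$ share no source because $\Cl(i)$ has no bow. We show that each Subtract is the restriction to $U\setminus j$, which preserves these properties.

Since $i$ has no $b$-child, for $u\ne j$ we have
\begin{equation}\label{eq:sub}
w_j^\top H_{j,c}\,w_u=-b_{ju}+c\,1[u=i].
\end{equation}
By (F2), this vanishes for every $b$-child $u$ of the chosen $j$. So $j$ has no $b$-child other than possibly $i$, and $c=b_{ji}$ if $b_{ji}\ne0$. If $b_{ji}=0$, then $e_je_j^\top\in\HH_A$ by (F1), and DSS sets $c=0$. In both cases $Z_i$ becomes $Z_i-b_{ji}Z_j$, which is the claimed restriction. At the end, $Y_i=R_i=F_i$.

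\emph{Part (c).} Consider the state in which $Y_i^*$ is recorded. Only Drops have occurred, so $\bm Z=\bO_U$. Every $j\ne i$ has a $b$-child, so $U\subseteq\An(i)$. Call $S$ and $U\setminus S$ the two \emph{sides}. By Lemma~\ref{lem:moves} and the converse in (F2), no source occurs in residuals on both sides.

We claim that, for $u\in U$, every latent parent $L$ of a vertex of $\Dis(u)$ occurs on the side of $u$. Suppose not, and put $V=(U\cap\An(u))\setminus u$. The residuals on the side of $u$ are independent of the vector formed by $L$ and the residuals on the other side. Hence $R_u\ci L\mid\bm R_V$. By (A2), $\bm R_V$ and $\bO_V$ determine each other, and $O_u-R_u$ is a function of $\bO_V$. So $O_u\ci L\mid\bO_V$.

However, there is a path $L\to O_{a_1}\leftarrow L'\to O_{a_2}\leftarrow\cdots\to O_u$, possibly a single edge, whose colliders lie in $\Dis(u)$ and whose non-colliders are latent. If every collider is an ancestor of a member of $V$, this path is open given $\bO_V$. Otherwise, leave it at the first collider that is not, and follow a directed path from there to $O_u$. That directed path meets neither $V$ nor an earlier collider, so we again obtain an open path. This contradicts faithfulness and proves the claim.

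By (F2) and (F3), $\bigcup_{u\in S}P_u$ is a connected subset of $\An(i)$ containing $i$. It therefore lies in $\Dis(i)$. Now suppose $j\in P_u\cap\Dis(i)$ for some $u\notin S$. Then $j\ne i$, so $j$ has a latent parent $L$. Since $P_u\subseteq\Dis(u)$, the claim applied to $u$ and to $i$ puts $L$ on both sides, which is impossible. Thus, in
\[
O_i=\underbrace{\sum_{u\in S}R_u(W^{-1})_{ui}}_{=\,\bm Z\Pi e_i\,=\,Y_i^*}+\sum_{u\in U\setminus S}R_u(W^{-1})_{ui},
\]
the first sum involves only $F_j$ with $j\in\Dis(i)$, and the second involves none of these. The expansion of $O_i$ in $\bm F$ is unique, so $Y_i^*=E_i^*$ by \eqref{eq:ind}.

\emph{Operation count.} The space $\HH_A$ is the range of the form $Q_A(M)=Q(AMA^\top)$. Four tensor contractions compute $Q_A$ in $O(q^5)$ operations. The projector onto its range costs $O(q^6)$, and it decides all Drop and Subtract conditions within the same bound. The space $\mathcal N_A$ is the kernel of the positive semidefinite form
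\[
N\mapsto\sum_{u,v}Q_A\big(e_u(Ne_v)^\top-(Ne_u)e_v^\top\big).
\]
Each summand involves at most $2q$ entries of $N$, so assembling this form costs $O(q^4)$. Finding its kernel, $S$ and $\Pi$ costs $O(q^6)$. There are at most $q$ such rounds for each of the $q$ vertices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
For each $J\subseteq\{1,\dots,q-1\}$ of size $d$, take the graph with edges $j\to q$ for $j\in J$. Give every pair of vertices its own latent parent, except the pairs $\{j,q\}$ with $j\in J$. Then $\Dis(q)=\{q\}$ and $\mathcal T_q=\{F_q\}=\{E_q^*\}$. A confounding path has at most $d+1$ colliders and one further observed vertex.

We first choose faithful models on these graphs with a common covariance matrix. Start with Gaussian sources and unit latent variances. Set $\beta=0$, give each latent variable the loadings $1/q$ and $0$, and choose the error variances so that the covariance is $I$. At this point the map from parameters to covariance matrices has a surjective derivative. Indeed, the error variances move the diagonal, and each off-diagonal entry is moved by its own zero loading or its own $\beta_{jq}$. So the map is locally a coordinate projection.

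Almost all Gaussian parameters are nonzero and faithful \cite[Theorem~3.2]{SGS}. By Fubini's theorem, almost every symmetric matrix near $I$ comes from such parameters. Choose one matrix that does so for all $J$.

Now replace each source $N(0,\sigma^2)$ by the equal mixture of $N(0,(1+s)\sigma^2)$ and $N(0,(1-s)\sigma^2)$. The sources become non-Gaussian and the covariance is unchanged. All marginal densities are continuous and converge pointwise to the Gaussian ones as $s\to0$. A conditional dependence is the failure of an identity $p(x,y,z)p(z)=p(x,z)p(y,z)$ at some point. Hence the finitely many conditional dependences persist for small $s>0$, and the models remain faithful.

Suppose two nonzero variables $\bm Fx$ and $\bm Fy$ are independent in model $J$. By Lemma~\ref{lem:classic}(i), $x$ and $y$ have disjoint supports, and no latent variable joins those supports. So one variable is a multiple of $F_q$ and the other is a function of $\bO_J$. The coefficient vector of $F_q$ in $\bO$ has support exactly $J\cup\{q\}$. Each question with $a,a'\ne0$ therefore has the answer ``yes'' for at most one $J$. The other questions carry no information.

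Fix the algorithm's random choices and follow the run in which all informative answers are ``no''. At most $t$ models depart from this run, and its output is correct for at most one model. For uniformly random $J$, the success probability is thus at most $(t+1)/\binom{q-1}d$. Averaging over the random choices, some $J$ satisfies the same bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In (a), Theorem~\ref{thm:main} gives $Y_i=F_i$, and no other $Y_j$ involves $F_i$. Comparing the coefficients of $F_i$ in $\bm Y\delta=\bm F\lambda\beta_D$ gives $\delta_i=\theta_{iD}$.

If $O_i$ has no latent parent, the only C-tree containing $i$ is $\{i\}$. So (a) applies with $F_i=E_i$, and $Y_i$ is independent of the other outputs.

Conversely, suppose $Y_i\ci Y_j$ for all $j\ne i$ in a LiNGAM. Each $Y_j$ contains $E_j$. By Lemma~\ref{lem:classic}(i), $Y_i$ contains no other error, and no other output contains $E_i$. So $Y_i=F_i$, and the other outputs span the same space as $\{F_j:j\neq i\}$. A latent parent of $O_i$ would have a second child and would thus occur in some other output, which contradicts Lemma~\ref{lem:classic}(i).
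\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}(a)]
In this proof, constants in error bounds written $O(\cdot)$ depend only on $q$ and $B$.

\emph{The statistic.} Let $\kappa_k\geq0$ be the fourth cumulant of $T_k$. In place of $Q$ we use
\[
\rho(M)^2=\sum_{r,s,u,v}\operatorname{cum}(O_r,O_s,O_u,O_v)M_{rs}M_{uv}=\sum_k\kappa_k(\theta_kM\theta_k^\top)^2.
\]
Then $\rho$ is a seminorm and $\rho(M)=O(\|M\|)$. In an admissible state, $\rho_A(M)=\rho(AMA^\top)$ satisfies
\begin{equation}\label{eq:rho}
|g_uMg_u^\top|\le\sqrt B\,\rho_A(M),\qquad
\rho_A(w_uw_v^\top)=0\ \text{ if $R_u,R_v$ share no source}.
\end{equation}
We may assume that $n\tau$ exceeds a large constant, since otherwise $\hat a_i=e_i$ meets the bound. Estimate $\rho^2$ by plugging in second and fourth sample moments. By Chebyshev's inequality, with probability at least $1-\tau$ the error is at most $\varepsilon^2\|M\|^2$ for all $M$, where $\varepsilon=C_0(q,B)(n\tau)^{-1/4}$. We work on this event. Adding $\varepsilon^2\|M\|^2$ to the estimate gives a positive semidefinite form $\hat\rho^2$ with $|\hat\rho(M)-\rho(M)|\le2\varepsilon\|M\|$.

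\emph{The algorithm.} Each round makes one move or ends the first loop, so there are at most $q$ rounds. Round $t$ uses the tolerance $\eta=\eta_t=\Lambda^t\varepsilon$. With $\hat A$ the current matrix, define
\begin{gather*}
\nu(M)^2=\hat\rho(\hat AM\hat A^\top)^2+\eta^2\|M\|^2,\qquad
\nu^*(H)=\max_{\nu(M)\le1}\langle H,M\rangle,\\
\Psi(N)^2=\eta^2\|N\|^2+\sum_{u,v}\nu\big(e_u(Ne_v)^\top-(Ne_u)e_v^\top\big)^2.
\end{gather*}
The constants $C_1,C_2$ and then $\Lambda$ are fixed below. The moves update $\hat A$ as in Algorithm~\ref{alg}, under the following conditions.
\begin{itemize}
\item Drop $j\neq i$ if $\nu^*(e_je_j^\top)\le2\sqrt B$.
\item If no Drop applies, minimize $\Psi(N)$ over $j\ne i$ and matrices with $N_{ii}=1$, $N_{jj}=0$. End the first loop if $U=\{i\}$ or the minimum exceeds $C_1\eta$. Otherwise sort the diagonal of the minimizer, cut it at its widest gap, and let $S$ be the part containing $i$. Split using the minimizer $\hat\Pi$ of $\Psi$ among matrices with diagonal $1_S$.
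\item Subtract using the pair that minimizes $\nu^*(H_{j,c})$ over $j\ne i$ and $|c|\le B$, after resetting $c$ to zero if $\nu^*(e_je_j^\top)\le C_2$.
\end{itemize}
These steps are least-squares problems of polynomial size and minimizations of a quadratic on an interval, which gives the operation count.

\emph{The induction.} We maintain an admissible \emph{reference state} with the same set $U$ and with $\|\hat A-A\|=O(\eta_{t-1})$ before round $t$. Initially $\hat A=A=I$. Each round sets some entries of $b$ to zero and performs at most one elimination or restriction. The formulas of Lemma~\ref{lem:ops} then show that $b$, $W^{-1}$, $A$ and the coefficients of $\bm R$ in $\bm F$ stay $O(1)$. In particular, changing $b$ by $O(\eta)$ changes $A$ by $O(\eta)$.

For large enough $\Lambda$, the induction hypothesis gives $|\hat\rho(\hat AM\hat A^\top)-\rho_A(M)|\le\eta\|M\|$, and hence
\begin{equation}\label{eq:nu}
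\|\hat A-A\|\le\eta,\qquad\rho_A(M)\le2\nu(M),\qquad\nu(M)\le\rho_A(M)+2\eta\|M\|.
\end{equation}
From \eqref{eq:nu} we shall deduce $\|\hat A-A\|=O(\eta)$ after the round, with a constant independent of $\Lambda$. So $\Lambda$ can be chosen last, depending only on $q$ and $B$. Our assumption on $n\tau$ makes every $\eta_t$ as small as needed.

\emph{Drop.} If $j\neq i$ has no $b$-child, then $|M_{jj}|\le2\sqrt B\,\nu(M)$ by \eqref{eq:rho} and \eqref{eq:nu}, so $j$ passes the test. Conversely, suppose $j$ passes and $R_j,R_u$ share no source. Taking $M=w_jw_u^\top$ gives
\[
|b_{ju}|=|M_{jj}|\le2\sqrt B\,\nu(M)=O(\eta).
\]
Set all such entries to zero and eliminate $j$ from the reference state. The distance remains $O(\eta)$.

\emph{Split.} For any $S\subseteq U$, put $\Pi^S=W\diag(1_S)W^{-1}$. The matrix $x(Ny)^\top-(Nx)y^\top$ is bilinear in $(x,y)$, so we may pass between the bases $(e_u)$ and $(w_u)$ at the cost of a constant factor. This gives
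\begin{equation}\label{eq:psi}
\Psi(\Pi^S)=O\Big(\eta+\max_{u\in S,\,v\notin S}\rho_A(w_uw_v^\top)\Big).
\end{equation}
Let $C_1$ be the constant in \eqref{eq:psi}. By \eqref{eq:rho}, the Split test succeeds whenever $U$ divides into two nonempty parts whose residuals share no source.

Conversely, let $N$ be any matrix with $\Psi(N)=O(\eta)$. Then
\begin{equation}\label{eq:comm}
\rho_A\big(w_u(Nw_v)^\top-(Nw_u)w_v^\top\big)=O(\eta).
\end{equation}
For $u\neq v$, multiplying this matrix by $g_u$ on the left and $g_u^\top$ on the right gives $(W^{-1}NW)_{uv}$. This entry is $O(\eta)$ by \eqref{eq:rho}. So $N=W\diag(x)W^{-1}+O(\eta)$ for some $x$, and triangularity gives $x_u=N_{uu}+O(\eta)$. Substituting in \eqref{eq:comm} yields
\[
|x_u-x_v|\,\rho_A(w_uw_v^\top)=O(\eta).
\]

Apply this to the first minimizer. Its diagonal contains $0$ and $1$, so its widest gap is at least $1/q$. Hence $\rho_A(w_uw_v^\top)=O(\eta)$ across the cut, and $\Psi(\hat\Pi)\le\Psi(\Pi^S)=O(\eta)$ by \eqref{eq:psi}. The same argument applied to $\hat\Pi$, whose diagonal is $1_S$, gives $\hat\Pi=\Pi^S+O(\eta)$. The matrix $\Pi^S_{SS}$ is unit triangular with bounded entries, so inversion is Lipschitz near it. By the last calculation in Lemma~\ref{lem:moves}, which holds for any subset $S$, the update is within $O(\eta)$ of the restriction to $S$. Take that restriction as the new reference state.

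\emph{Subtract.} When the first loop ends, the reference state satisfies the hypotheses of Lemma~\ref{lem:stop}, since otherwise a Drop or Split would apply. Suppose $\Cl(i)$ contains a bow. Subtracting at most $q$ other columns, with coefficients bounded by $B$, then leaves a loss of $O(\eta_q)$, and we are done.

Suppose $\Cl(i)$ contains no bow. Every $P_u$ is then a singleton, so no elimination has altered a surviving column of $b$. Hence $b_{ju}\in\{0,\beta_{ju}\}$ and $R_u=F_u$, and $R_j,R_u$ share no source when $b_{ju}\ne0$. For $j=\max(U\setminus i)$ and $c=b_{ji}$, the identity in \eqref{eq:exists}, with \eqref{eq:rho} and \eqref{eq:nu}, gives $\nu^*(H_{j,c})\le2\sqrt B(1+B^2)$. The minimizing pair $(j,c)$ obeys the same bound. For each $b$-child $u$ of this $j$ we have $\nu(w_jw_u^\top)=O(\eta)$, so \eqref{eq:sub} gives
\[
-b_{ju}+c\,1[u=i]=O(\eta).
\]
In particular, $b_{ju}=O(\eta)$ for all $u\ne i$.

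If $b_{ji}=0$, then $g_j=e_j^\top+O(\eta)$, and so
\[
|M_{jj}|\le\sqrt B\,\rho_A(M)+O(\eta)\|M\|=O(\nu(M)).
\]
Let $C_2$ be this last constant, so that $c$ is reset to zero in this case. If $b_{ji}\ne0$ and $c$ is reset, then taking $M=w_jw_i^\top$ gives $|b_{ji}|\le C_2\nu(M)=O(\eta)$. If $b_{ji}\neq0$ and $c$ is not reset, we already have $c=b_{ji}+O(\eta)$. In every case the update is within $O(\eta)$ of the restriction to $U\setminus j$.

The final reference variable is $F_i$. The loss is therefore $O(\eta_q)=O(\Lambda^q\varepsilon)$. The argument holds on one event for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}(b)]
It suffices to treat $q=2$, since we can append independent variables. Let $\xi,\xi'$ be independent copies of a bounded continuous variable with mean zero and positive fourth cumulant. Let $E_2$ have the standard logistic density $f$, whose fourth cumulant is also positive. For $0<s\le1$, put $O_1=\xi+\xi'$ and consider the two models
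\[
O_2=sO_1+E_2\qquad\text{and}\qquad O_2=2s\xi'+E_2.
\]
The first has $E_1=\xi+\xi'$ and no latent variable. The second has $E_1=\xi$, the latent variable $\xi'$, and $\beta=0$. Both lie in $\mathcal M(2,B_0)$ for an absolute constant $B_0$. Their targets for $O_2$ are the single vectors $(-s,1)^\top$ and $(0,1)^\top$, which are at distance $s$.

The variable $O_1$ has the same distribution in both models. Given $O_1$, the variable $O_2-sO_1$ has density $f(z)$ in the first model and $\mathbb E[f(z-s(\xi'-\xi))\mid O_1]$ in the second. By symmetry, $\mathbb E[\xi'-\xi\mid O_1]=0$. The logistic density satisfies $|f''|\le f$ and $f(z+y)\le e^{|y|}f(z)$. Taylor's theorem therefore shows that the ratio of the two densities is $1+O(s^2)$ uniformly.

The $\chi^2$ divergence between the two laws of $n$ samples is thus at most $(1+O(s^4))^n-1$. For $s=2c_0n^{-1/4}$ with $c_0$ small, their total variation distance is at most $1/3$. The events $\{\ell_2(\hat a_2)<s/2\}$ for the two models are disjoint, so their probabilities under the respective models sum to at most $4/3$. One of them has probability at most $2/3$.
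\end{proof}

\end{document}
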